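# Contractivity of primal-dual dynamics without strong convexity or Lipschitz smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros-Velarde, Jafarpour and Bullo proved that the primal-dual dynamics of a linear equality-constrained problem are contractive when the cost is both strongly convex and Lipschitz smooth. We give a necessary and sufficient condition for contractivity with respect to some norm. It applies to every twice differentiable convex cost that has at least one of the two properties, and to some that have neither. Without Lipschitz smoothness, we construct an explicit norm whose dimension-free contraction rate is worst-case optimal up to a factor of 24. With both properties, we determine the exact worst-case rate over all norms. Weighted Euclidean norms can lose a factor proportional to the number of constraints, and can fail altogether. We apply the results to distributed and time-varying optimization.

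## 1 Introduction

**Problem statement and motivation.** The problem of minimizing $f(x)$ subject to $Ax=b$ has the *primal-dual (PD) dynamics* [2]

$$\dot x=-\nabla f(x)-A^\top\nu,\qquad \dot\nu=Ax-b. \tag{1}$$

Contractivity of (1) gives exponential convergence, robustness to disturbances and tracking of moving optimizers. Theorem 4.1 of [1] establishes it, in a weighted Euclidean norm, when $A$ has full row rank and $0\prec mI\preceq\nabla^2f\preceq LI$. We ask which costs actually make (1) contractive, and at what rate.

**Literature review.** Under the same two curvature bounds, exponential stability was proved in [3] and contraction was studied in [4]. The later works [5, 6] obtain the contraction rate

$$\tfrac14\min\{\sigma_{\min}^2/L,\ m\sigma_{\min}^2/\sigma_{\max}^2\}, \tag{2}$$

where $\sigma_{\min},\sigma_{\max}$ are the extreme singular values of $A$. Refinements appear in [6], which notes that its estimates do not seem sharp, and [7] extends (2) to PID-type flows. Ozaslan and Jovanović [8] give worst-case convergence rate bounds that do not depend on the conditioning of $A$. For the related weighted gradient dynamics, Shima and Bullo [9] characterize the best rate that a common quadratic metric can certify.

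Exponential convergence under weaker convexity assumptions, mostly for augmented Lagrangians, is studied in [10, 11, 12]. These works give sufficient conditions and assume a Lipschitz gradient for the differentiable part of the cost. Holding and Lestas [13] show that limiting trajectories of saddle dynamics obey a linear equation. For switched linear systems with a weak quadratic Lyapunov function, Balde, Jouan and Naciri [14] relate stability to observability. Our criterion follows that idea, but must also handle unbounded sets of matrices. Stable switched systems need not have a quadratic Lyapunov function [15], and we show that this happens within (1).

**Contributions.**

(i) We replace the hypotheses for contraction in [1, Theorem 4.1] by a necessary and sufficient condition (Theorem 4.1). For example, with a strongly convex cost, (1) is contractive exactly when $A$ maps the directions of bounded curvature onto the dual space.

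(ii) We give an explicit norm and rate without Lipschitz smoothness, with matching upper bounds (Theorem 4.3).

(iii) Under the hypotheses of [1], we find the largest contraction rate that can be guaranteed from $m,L,\sigma_{\min},\sigma_{\max}$ (Theorem 4.4). Independence from $\sigma_{\max}$ is already a feature of [8], and our certificate solves the classical sector inequality. The contribution here is exact optimality over all norms.

(iv) We determine the worst-case order of the loss caused by using only weighted Euclidean norms, as is done in [1, 4–7] (Theorem 4.5). Such norms cannot yield (i) or (ii).

**Paper organization.** Section 2 fixes notation, and Section 3 proves two lemmas on contraction. Section 4 contains the main results. Sections 5 and 6 treat distributed and time-varying problems, and Section 7 concludes.

## 2 Preliminaries and notation

### 2.1 Notation, definitions and useful results

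Throughout, $A\in\mathbb R^{k\times n}$ has full row rank and $f:\mathbb R^n\to\mathbb R$ is convex and twice differentiable. We write $|\cdot|$ for the Euclidean norm, $z=(x,\nu)$ and $t_+=\max\{t,0\}$. When $\mathbb R^2$ is identified with $\mathbb C$, the inner product $\langle\cdot,\cdot\rangle$ remains the real one.

Let $\mathcal H$ be the closed convex hull of the Hessians of $f$, and put

$$J_B=\begin{bmatrix}-B&-A^\top\\A&0\end{bmatrix},\qquad \Gamma=\operatorname{cl}\{(v,Bv): v\in\mathbb R^n,\ B\in\mathcal H\}.$$

The lower and upper curvatures in a direction $v$ are

$$\gamma(v)=\inf_x v^\top\nabla^2f(x)v,\qquad \Lambda(v)=\sup_x v^\top\nabla^2f(x)v.$$

They are unchanged if the Hessian ranges over $\mathcal H$. The *smooth directions* and the *flat directions* are

$$S=\{v:\Lambda(v)<\infty\},\qquad K=\{v:\gamma(v_j)\to0\text{ for some }v_j\to v\}.$$

The set $K$ is a closed symmetric cone. Since $\sqrt\Lambda$ is a supremum of seminorms, $S$ is a subspace, and $\Lambda(v)\le L_S|v|^2$ on $S$ for some constant $L_S$. Let $\Pi$ be the orthogonal projection onto $S$.

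The next two propositions are proved in the Appendix.

**Proposition 2.1.** *If $Y$ is compact and convex and $\Lambda>r$ on $Y$, then some $B\in\mathcal H$ satisfies $y^\top By>r$ for all $y\in Y$.*

**Proposition 2.2.** *Let $0<m<L<\infty$. There are $C^\infty$ functions $\psi_L,\psi_\infty$ on $\mathbb R^2$ such that:*

*(i) $mI\preceq\nabla^2\psi_L\preceq LI$, and the set $\Gamma$ of $\psi_L$ contains every $(y,g)$ with $\langle g-my,Ly-g\rangle\ge0$;*

*(ii) the set $\mathcal H$ of $\psi_\infty$ is $\{B:B\succeq mI\}$, and its set $\Gamma$ contains every $(y,my+u)$ with $\langle u,y\rangle\ge0$.*

### 2.2 Review of basic concepts on contraction theory

The vector field $F$ of (1) is continuous and $-F$ is monotone, so forward solutions exist globally and are unique. The system is *contractive* with rate $c>0$ in a norm $\|\cdot\|$ if any two solutions satisfy $\|z_1(t)-z_2(t)\|\le e^{-ct}\|z_1(0)-z_2(0)\|$. When no norm is named, we mean some norm. In that case (1) has a unique equilibrium, which is globally exponentially stable. By the KKT conditions, its primal part is the unique minimizer.

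Let $D(z;w)=\lim_{h\downarrow0}(\|z+hw\|-\|z\|)/h$. This is sublinear and continuous in $w$, and invariant under positive scaling of $z$. We use two standard facts [16]. Contractivity with rate $c$ is equivalent to

$$D(z_1-z_2;F(z_1)-F(z_2))\le-c\|z_1-z_2\|\quad\text{for all }z_1,z_2. \tag{3}$$

The matrix measure satisfies $\mu(J)\le-c$ if and only if $D(z;Jz)\le-c\|z\|$ for all $z$.

## 3 Theoretical contraction results

A *switched solution* solves $\dot z=J_{B(t)}z$ for a piecewise constant $B(t)\in\mathcal H$. It satisfies

$$\tfrac{d}{dt}|z|^2=-2x^\top Bx\le0. \tag{4}$$

A *variation* is a $C^1$ curve on $[0,\infty)$ such that

$$\dot x=-g-A^\top\nu,\qquad \dot\nu=Ax,\qquad (x(t),g(t))\in\Gamma.$$

**Lemma 3.1 (Norms, variations and switching).**

*(i) System (1) is contractive with rate $c$ in a given norm if and only if $\mu(J_B)\le-c$ for all $B\in\mathcal H$.*

*(ii) In that case every variation satisfies $\|z(t)\|\le e^{-ct}\|z(0)\|$.*

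*(iii) If, for some $T,c>0$, all switched solutions satisfy $|z(T)|\le e^{-cT}|z(0)|$, then (1) is contractive with rate $c$.*

*Proof.* Put $z_1=z_2+\epsilon z$ in (3), divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\mu(J_B)\le-c$ for every Hessian $B$, and hence on $\mathcal H$ by convexity and continuity. Conversely, the mean value theorem, applied to each linear functional, places $F(z_1)-F(z_2)$ in the closure of the convex set $\{J_B(z_1-z_2):B\in\mathcal H\}$. This gives (3) and proves (i).

For (ii), convexity of the norm gives, for $h>0$,

$$\|z-hJ_Bz\|\ge\|z\|-hD(z;J_Bz)\ge(1+ch)\|z\|.$$

The outer inequality passes to limits of the pairs $(z,J_Bz)$. A variation therefore satisfies $\|z-h\dot z\|\ge(1+ch)\|z\|$, so the left derivative of $\|z(t)\|$ is at most $-c\|z(t)\|$.

For (iii) we use a classical converse Lyapunov construction (cf. [17]). Let $\|z_0\|$ be the supremum of $e^{ct}|z(t)|$ over $t\ge0$ and over switched solutions starting at $z_0$. By (4) and the hypothesis, $|z_0|\le\|z_0\|\le e^{cT}|z_0|$, so this is a norm. Concatenating signals gives $\|e^{tJ_B}z_0\|\le e^{-ct}\|z_0\|$, and (i) applies. ∎

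The next lemma handles unbounded Hessians. In the limit, they exert any force orthogonal to $S$ without dissipating energy.

**Lemma 3.2 (Lossless forces).** $(K\cap S)\times S^\perp\subseteq\Gamma$.

*Proof.* Fix $v\in K\cap S$, $g\in S^\perp$ and $\epsilon>0$. Choose $\theta\in(0,1)$ with $\theta\Lambda(v)<\epsilon$. The set $Y=\{y:2\langle g,y\rangle-|y|^2\ge\epsilon\}$ is empty or a closed ball, and it does not meet $S$. By Proposition 2.1, some $C\in\mathcal H$ has $\theta y^\top Cy\ge|g|^2$ on $Y$. Since $2\langle g,y\rangle-|y|^2\le|g|^2$,

$$g^\top(I+\theta C)^{-1}g=\max_y\{2\langle g,y\rangle-|y|^2-\theta y^\top Cy\}\le\epsilon.$$

With $C$ now fixed, use $v\in K$ to choose $w$ and $B'\in\mathcal H$ with

$$|w-v|<\epsilon,\qquad \theta w^\top Cw<\epsilon,\qquad w^\top B'w<\epsilon.$$

Put $B=\theta C+(1-\theta)B'\in\mathcal H$, $Q=(I+B)^{-1}$ and $y=Q(w+g)$. Then $|Qg|^2\le g^\top Qg\le\epsilon$ and $|QBw|^2\le w^\top Bw\le2\epsilon$. Hence

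$$y-w=g-By=Qg-QBw$$

has length at most $3\sqrt\epsilon$. Thus $(y,By)\to(v,g)$ as $\epsilon\to0$. ∎

## 4 The standard optimization problem

Consider the undamped linear system

$$\dot x=-\Pi A^\top\nu,\qquad\dot\nu=Ax, \tag{5}$$

and the observability condition

**(O)** the only solution of (5) with $x(t)\in K\cap S$ for all $t\ge0$ is $z\equiv0$.

We use three sets of assumptions.

**(A1)** $K\subseteq S$.

**(A2)** $\nabla^2f\succeq mI$ with $m>0$, and $AS=\mathbb R^k$. In this case we define

$$\ell=\sup_{|p|=1}\ \min_{Av=p}\Lambda(v)<\infty,\qquad \chi=\sigma_{\max}\sqrt{\ell/m}.$$

**(A3)** $mI\preceq\nabla^2f\preceq LI$ with $0<m<L<\infty$.

Assumption (A1) holds if $f$ is strongly convex, since then $K=\{0\}$. It also holds if $f$ is Lipschitz smooth, since then $S=\mathbb R^n$. Assumption (A3) is the one made in [1], after enlarging $L$ if $L=m$.

**Theorem 4.1 (Characterization of contractive PD dynamics).**

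*(i) If (1) is contractive, then (O) holds.*

*(ii) Under (A1), system (1) is contractive if and only if (O) holds.*

*(iii) Suppose $\nabla^2f\preceq LI$ and (O) holds. Let $G(T)$ be the minimum of $\int_0^T\gamma(x(t))\,dt$ over solutions of (5) with $|z(0)|=1$. Then $G(T)>0$ for large $T$, and (1) is contractive with rate $G(T)/(T(1+LT)^2)$.*

*Proof.* A solution of (5) with $x(t)\in K\cap S$ has constant Euclidean norm. By Lemma 3.2 it is a variation, with $g=-(I-\Pi)A^\top\nu$. Lemma 3.1(ii) forces it to vanish, which proves (i).

For (ii), suppose (1) is not contractive. By Lemma 3.1(iii), there are switched solutions $z_j$ with $|z_j(0)|=1$ and $|z_j(j)|^2\ge1-1/j$. By (4), $|z_j|\le1$ and $d_j:=x_j^\top B_jx_j\to0$ in $L^1_{\rm loc}$. The Cauchy–Schwarz inequality gives

$$|\Pi B_jx_j|=\max_{u\in S,\,|u|\le1}u^\top B_jx_j\le\sqrt{L_Sd_j}.$$

Consequently

$$\Pi x_j(t)=\Pi x_j(0)-\int_0^t\Pi A^\top\nu_j+o(1),\qquad \nu_j(t)=\nu_j(0)+\int_0^tAx_j, \tag{6}$$

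with a locally uniform error. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $(\Pi x_j,\nu_j)$ converges locally uniformly to a continuous $z=(x,\nu)$. We may also assume that $d_j\to0$ almost everywhere.

For almost every $t$ we have $\gamma(x_j(t))\le d_j(t)\to0$. Every cluster point of $x_j(t)$ then lies in $K\subseteq S$, so it equals its own projection, which is $x(t)$. Therefore $x_j(t)\to x(t)\in K$ and $|z(t)|=1$. By continuity, $x(t)\in K$ and $|z(t)|=1$ for all $t$. Dominated convergence in (6) shows that $z$ solves (5), so (O) fails.

For (iii), $\sqrt\gamma$ is $\sqrt L$-Lipschitz, so $K=\{\gamma=0\}$. The sets of unit initial states for which $x([0,T])\subseteq K$ are compact and decrease with $T$. By (O) they are eventually empty, and then $G(T)>0$.

Following Haraux [18], we compare damped and undamped motion. Let $z$ be a switched solution with $|z(0)|=1$, let $z^0$ solve (5) from the same state, and put $\delta=\int_0^Tx^\top Bx$. Since $J_0$ is skew-symmetric, $|z-z^0|\le\int_0^T|Bx|\le\sqrt{LT\delta}$ on $[0,T]$. Hence

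$$\sqrt{G(T)}\le\Big(\int_0^T(x^0)^\top Bx^0\Big)^{1/2}\le(1+LT)\sqrt\delta.$$

Thus $|z(T)|^2=1-2\delta\le e^{-2G(T)/(1+LT)^2}$, and Lemma 3.1(iii) applies. ∎

**Corollary 4.2 (Algebraic tests).**

*(i) If $f$ is strongly convex, then (1) is contractive if and only if $AS=\mathbb R^k$.*

*(ii) Let $f$ be Lipschitz smooth. If (1) is contractive, then $K$ contains no eigenvector of $A^\top A$. The converse holds if $K$ is a finite union of subspaces, or if the $k$ singular values of $A$ are linearly independent over $\mathbb Q$.*

*Proof.* In (i), $K=\{0\}$. Condition (O) then says that $\Pi A^\top$ is injective, which means $AS=\mathbb R^k$.

In (ii), an eigenvector $v\in K$ with eigenvalue $\omega^2$ gives a solution of (5) with $x(t)=v\cos\omega t$, contradicting (O).

Conversely, take a solution with $x(t)\in K$. It has the form

$$x(t)=u_0+\sum_{\omega>0}(u_\omega\cos\omega t+u'_\omega\sin\omega t),$$

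with each coefficient in an eigenspace of $A^\top A$. An analytic curve in a finite union of subspaces lies in one of them. In that case so do all the coefficients, and they vanish.

If the singular values $\sigma_i$ are rationally independent, they are distinct, and $x(t)=u_0+\sum_iu_i\cos(\sigma_it+\theta_i)$. By Kronecker's density theorem, the closed set $K$ contains $u_0$ and each $u_0+u_i$. Again all coefficients vanish. Finally, $x\equiv0$ implies $A^\top\nu=0$, and so $\nu=0$. ∎

For example, with $A=[1\ \ 1]$, the cost $|x|^2+x_2^4$ gives contractive dynamics. The cost $|x|^2+x_1^4+x_2^4$ does not, in any norm.

The next theorem makes Corollary 4.2(i) quantitative. Its norm replaces the cross term $\langle x,A^\top\nu\rangle$ of [1, 3] by $\langle x,v\rangle$, where $v$ is an optimized preimage of $\nu$.

**Theorem 4.3 (Contraction rate without Lipschitz smoothness).** *Assume (A2), and let*

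$$c=\frac1{4(\ell+\chi/m)},\qquad V(z)=|z|^2+\min_{v\in S,\ Av=\nu}\Big\{4c\langle x,v\rangle+\frac{8c^2}m\Lambda(v)\Big\}. \tag{7}$$

*(i) The function $\sqrt V$ is a norm with $\frac12|z|^2\le V(z)\le\frac32|z|^2$, and (1) is contractive in it with rate $c$.*

*(ii) If $m\ell>4$, no norm gives a rate above $2/\ell$. If also $\ell\ge\sigma_{\max}^2/m^3$, then $c$ is within a factor of $16$ of the best rate for the given $f$ and $A$.*

*(iii) For all possible values of $(m,\ell,\sigma_{\max})$, there is a problem with $n=4$ and $k=2$ for which no norm gives a rate above $24c$.*

*Proof.* Since $|Av|^2\le\sigma_{\max}^2\Lambda(v)/m$, we have $\chi\ge1$, and so $c\le m/4$.

For (i), note that $\Lambda_0=\Lambda-m|\cdot|^2$ is a squared seminorm on $S$. The function $V$ is the minimum, over $Av=\nu$, of

$$|x+2cv|^2+4c^2|v|^2+|Av|^2+\tfrac{8c^2}m\Lambda_0(v).$$

This is a squared norm on $\mathbb R^n\times S$, so $\sqrt V$ is a quotient norm.

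The lower bound on $V$ follows from $4c\langle x,v\rangle+8c^2|v|^2\ge-|x|^2/2$. For the upper bound, $4c\ell+4c\chi/m=1$ implies $16c^2\ell/m\le1/4$. Choosing $v$ with $\Lambda(v)\le\ell|\nu|^2$ gives $V\le|z|^2+|x||\nu|/2+|\nu|^2/8\le\frac32|z|^2$.

Fix $z$ and $B\in\mathcal H$, and let $v$ attain the minimum in (7). Choose $w\in S$ with

$$Aw=\nu+Ax/m,\qquad\Lambda(w)\le\ell\,(|\nu|+\sigma_{\max}|x|/m)^2.$$

The vector $v_h=v+hm(w-v)$ satisfies $Av_h=\nu+hAx$, so it is admissible at $z+hJ_Bz$. Convexity of $\Lambda_0$ gives, for small $h>0$,

$$\Lambda(v_h)\le\Lambda(v)+hm\big(\Lambda(w)-\Lambda(v)-m|w-v|^2\big)+O(h^2).$$

The right derivative $\dot V$ of $V(z+hJ_Bz)$ at $h=0$ therefore satisfies

$$\begin{aligned}\dot V+2cV\le{}&-2x^\top Bx+2c|x|^2-2c|\nu|^2-4c\langle(B-2cI)x,v\rangle\\&+4cm\langle x,w-v\rangle-8c^2m|w-v|^2\\&+8c^2\Lambda(w)-(8c^2-16c^3/m)\Lambda(v).\end{aligned}$$

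Since $B-2cI\succeq0$, completing squares gives

$$-4c\langle(B-2cI)x,v\rangle\le x^\top Bx-2c|x|^2+4c^2\Lambda(v),$$

$$4cm\langle x,w-v\rangle-8c^2m|w-v|^2\le\tfrac m2|x|^2.$$

The resulting coefficient of $\Lambda(v)$ is nonpositive because $c\le m/4$. With $E=\frac m2|x|^2+2c|\nu|^2$, we obtain $\dot V+2cV\le-E+8c^2\Lambda(w)$. By Cauchy–Schwarz,

$$8c^2\Lambda(w)\le8c^2\ell\Big(\frac1{2c}+\frac{2\sigma_{\max}^2}{m^3}\Big)E=\big(4c\ell+(4c\chi/m)^2\big)E\le E.$$

Hence $\mu(J_B)\le-c$, and Lemma 3.1(i) proves (i).

For (ii), take $\ell'\in(4/m,\ell)$ and a unit vector $p$ with $\Lambda>\ell'$ on $\{Av=p\}$. Apply Proposition 2.1 to $\{v:Av=p,\ m|v|^2\le\ell'\}$. Together with strong convexity, it gives $B\in\mathcal H$ with

$$\ell'<\min_{Av=p}v^\top Bv=p^\top(AB^{-1}A^\top)^{-1}p.$$

So $\lambda_{\min}(AB^{-1}A^\top)<1/\ell'$. For $0\le s\le2/\ell'$ we have $B-sI\succeq B/2$. The continuous map $s\mapsto\lambda_{\min}(A(B-sI)^{-1}A^\top)$ thus sends $[0,2/\ell']$ into itself and has a fixed point $s$. If $\nu$ is a corresponding eigenvector, then $(-(B-sI)^{-1}A^\top\nu,\nu)$ is an eigenvector of $J_B$ with eigenvalue $-s$. Every contraction rate is therefore at most $2/\ell'$, and we let $\ell'\uparrow\ell$. If $\ell\ge\sigma_{\max}^2/m^3$, then $\chi/m\le\ell$ and $c\ge1/(8\ell)$.

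For (iii), put $\sigma_1=\sqrt{m/\ell}=\sigma_{\max}/\chi$ and $\sigma_2=(\sigma_{\max}^2-\sigma_1^2)^{1/2}$. On $\mathbb C^2$ take

$$f(x_1,x_2)=\tfrac m2|x_1|^2+\psi_\infty(x_2),\qquad Ax=\sigma_1x_1+\sigma_2x_2.$$

Here $S=\mathbb C\times\{0\}$, so the parameters have the prescribed values. By Proposition 2.2, a $C^1$ curve is a variation whenever

$$\dot x_1=-mx_1-\sigma_1\nu,\quad\dot x_2=-mx_2-\sigma_2\nu-u,\quad\dot\nu=Ax,\quad\langle u,x_2\rangle\ge0. \tag{8}$$

Let $c'$ be a contraction rate. Taking $x_2=0$ and $u=-\sigma_2\nu$ gives exponential variations whose exponents solve $s^2+ms+m/\ell=0$. The rightmost root yields $c'\le\min\{m/2,2/\ell\}$.

We claim that also $c'\le a:=4m/\chi$. This is already shown unless $\chi>\max\{8,m\ell\}$. In that case put $\omega=\sigma_1\sqrt\chi>m>2a$ and $s=-a+i\omega$. The differential equations in (8) are solved by

$$\nu=e^{st},\quad x_1=-\frac{\sigma_1\nu}{s+m},\quad x_2=\frac{s\nu-\sigma_1x_1}{\sigma_2},\quad u=-(s+m)x_2-\sigma_2\nu.$$

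We have $|x_1|^2\le|\nu|^2/\chi$. Moreover $|s|\le9\omega/8$, $\sigma_1|x_1|\le\omega|\nu|/8$ and $\sigma_2^2\ge\frac{63}{64}\chi\omega^2$, so $|x_2|^2\le2|\nu|^2/\chi$. Differentiating $|z|^2$ gives

$$\langle u,x_2\rangle=a|\nu|^2-(m-a)|x|^2\ge(a-3m/\chi)|\nu|^2>0.$$

This curve is a variation decaying at exactly the rate $a$, which proves the claim. Hence $c'(\ell+\chi/m)\le6$, that is, $c'\le24c$. ∎

Under (A3), the worst-case rate can be computed exactly.

**Theorem 4.4 (Exact worst-case contraction rate).** *Assume (A3). The equation*

$$\sigma_{\min}^2=c(L-c)+\frac{\big(c(3L+m)-mL-4c^2\big)_+^2}{4(m-2c)(L-2c)} \tag{9}$$

*has a unique root $c_\star\in(0,m/2)$, and $c_\star>\min\{\sigma_{\min}^2/L,\ m/3\}$.*

*(i) System (1) is contractive with rate $c_\star$ in a weighted Euclidean norm that depends only on $m$, $L$ and $A$.*

*(ii) For every $A$ whose smallest singular value is repeated, there is a $C^\infty$ cost satisfying (A3) for which no norm gives a larger rate.*

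In particular, $c_\star$ exceeds (2), and no bound depending only on $m,L,\sigma_{\min},\sigma_{\max}$ can exceed $c_\star$.

*Proof.* Write $\sigma=\sigma_{\min}$, $M=(m+L)/2$ and

$$a_1=(m-2c)(L-c),\quad a_2=c(L-2c),\quad W=(m-2c)(L-2c),\quad U=a_1+a_2=mL-2cM.$$

The expression inside the positive part in (9) is $a_2-a_1$. It increases on $[0,m/2]$, is negative at $m/3$, and is positive at $m/2$. The right side of (9) therefore increases strictly from $0$ to $\infty$, and is below $cL$ for $0<c\le m/3$. This proves the statements about the root.

From now on $c=c_\star$. Since $a_1a_2=c(L-c)W$, equation (9) reads

$$\sigma^2=c(L-c)\ \text{ if }a_1\ge a_2,\qquad 4\sigma^2W=U^2\ \text{ if }a_1\le a_2.$$

For (i), put $\xi=\sqrt{(a_1-a_2)_+}$, $\alpha=M-2c-\xi$ and $\beta=(U-\xi^2-2c\xi)/2$. Then

$$(2c+\xi)^2-mL+2\beta+2c\alpha=0,\quad 2(\beta-c\alpha)=W-\xi^2,\quad\beta(\beta+2c\xi)=\sigma^2(W-\xi^2). \tag{10}$$

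The first two identities follow by expansion. For $\xi=0$, the third is $U^2=4\sigma^2W$. For $\xi>0$, we have $U-\xi^2=2a_2$ and $W-\xi^2=c(L-m)$, and both sides equal $c^2(L-c)(L-m)$. In either case $W-\xi^2>0$ and $\beta+2c\xi>0$, so $\beta>0$.

Let $A^\dagger=A^\top(AA^\top)^{-1}$ and $v=A^\dagger\nu$, and define

$$V=\alpha|z|^2+2\beta\langle x,v\rangle+\beta\xi|v|^2.$$

Along $\dot x=-g-A^\top\nu$, $\dot\nu=Ax$, the bound $\langle x,A^\dagger Ax\rangle\le|x|^2$ gives

$$\dot V\le-2\langle g,\alpha x+\beta v\rangle-2\beta|\nu|^2+2\beta|x|^2+2\beta\xi\langle x,v\rangle.$$

Add $2cV+\langle g-mx,Lx-g\rangle$. The terms containing $g$ are

$$-|g|^2+2\langle g,(2c+\xi)x-\beta v\rangle\le|(2c+\xi)x-\beta v|^2.$$

The terms in $\langle x,v\rangle$ now cancel, and (10) yields

$$\dot V+2cV+\langle g-mx,Lx-g\rangle\le(W-\xi^2)(\sigma^2|v|^2-|\nu|^2)\le0. \tag{11}$$

For $g=Bx$ with $mI\preceq B\preceq LI$, this gives $\dot V\le-2cV$.

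It remains to show that $V$ is positive definite. The eigenvalues of $J_{MI}+cI$ are $c-M$ and the roots of $s^2+(M-2c)s+\sigma_i^2-c(M-c)$, where $\sigma_i$ ranges over the singular values of $A$. They have negative real parts, because $M>2c$ and $\sigma_i^2\ge c(L-c)>c(M-c)$. Integrating (11) with $g=Mx$ gives

$$V(z(0))\ge\tfrac14(L-m)^2\int_0^\infty e^{2ct}|x|^2dt.$$

This is positive for $z(0)\ne0$, since $x\equiv0$ forces $\nu=0$.

For (ii), choose planes in $\mathbb R^n$ and $\mathbb R^k$, both identified with $\mathbb C$, between which $A$ and $A^\top$ act as multiplication by $\sigma$. Let $f$ be the sum of $\psi_L$ on the first plane and $\frac m2|\cdot|^2$ on its orthogonal complement. For $\operatorname{Re}s=-c$, set

$$x=e^{st},\qquad\nu=\sigma x/s,\qquad g=\zeta x,\qquad\zeta=-s-\sigma^2/s.$$

By Proposition 2.2, this is a variation if $|\zeta|^2-2M\operatorname{Re}\zeta+mL\le0$.

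If $a_1\ge a_2$, take $s=-c$, which gives $\zeta=L$. Otherwise $r:=\sigma^2-U/2\ge c^2+(a_2-a_1)/2>c^2$, so we may choose $s$ with $|s|^2=r$. Then $r|\zeta|^2=(r-\sigma^2)^2+4c^2\sigma^2$ and $r\operatorname{Re}\zeta=c(r+\sigma^2)$. Hence

$$r\big(|\zeta|^2-2M\operatorname{Re}\zeta+mL\big)=(r+U/2-\sigma^2)^2+\sigma^2W-U^2/4=0.$$

In both cases a variation decays at exactly the rate $c_\star$, and Lemma 3.1(ii) applies. ∎

Weighted Euclidean norms thus suffice for the worst case under (A3). For individual problems they can be far from optimal.

**Theorem 4.5 (Limits of weighted Euclidean norms).**

*(i) Under (A2), some weighted Euclidean norm gives the rate $c/k$, with $c$ as in (7).*

*(ii) For every $k$, there is a problem satisfying (A3) that is contractive with rate $1/76$, while no weighted Euclidean norm gives a rate above $1/k$.*

*(iii) There is a Lipschitz smooth convex problem with $n=2$ and $k=1$ that is contractive, but not in any weighted Euclidean norm.*

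*Proof.* For (i), choose $v_j$ with $Av_j=e_j$ and $\Lambda(v_j)\le\ell$, for $j=1,\dots,k$. On their span $S'$, the triangle inequality for $\sqrt\Lambda$ gives $\Lambda(v)\le\Lambda'(v):=k\ell|Av|^2$. In particular, $\Lambda'-m|\cdot|^2$ is a nonnegative quadratic form on $S'$. The proof of Theorem 4.3(i) applies unchanged with $(S',\Lambda',k\ell)$ in place of $(S,\Lambda,\ell)$, and gives a rate of at least $c/k$. Now $v$ is a linear function of $\nu$, so $V$ is quadratic.

For (ii), we use preimages with uniformly small entries, an idea taken from Kashin representations [19]. Let $n=2^k$, and let the columns of $A$ be all the vectors $\varepsilon/\sqrt n$ with $\varepsilon\in\{\pm1\}^k$. Then $AA^\top=I$ and $|Ae_i|^2=k/n$. Take

$$f(x)=\tfrac12|x|^2+4n\log\Big(1+\sum_ie^{x_i}\Big).$$

Its Hessian is $I+4n(\operatorname{diag}q-qq^\top)$, where $q_i=e^{x_i}/(1+\sum_je^{x_j})$. So we may take $m=1$, and $\Lambda(v)\le5n\|v\|_\infty^2$. Letting $q\to e_i/2$ shows that $B_i:=I+ne_ie_i^\top\in\mathcal H$.

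For uniformly random $\varepsilon$, the variable $X=\langle\varepsilon,\nu\rangle$ has $\mathbb EX^2=|\nu|^2$ and $\mathbb EX^4\le3|\nu|^4$. Hölder's inequality gives $\|A^\top\nu\|_1=\sqrt n\,\mathbb E|X|\ge\sqrt{n/3}\,|\nu|$. Comparing support functions, $A[-1,1]^n$ contains the ball of radius $\sqrt{n/3}$. Hence $\ell\le15$, and the rate in (7) exceeds $1/76$.

Let $s$ be the smaller root of $s^2-(k+1)s+1=0$, so that $0<s\le1/k$. Put $z_i=(-sA^\top Ae_i,Ae_i)$. Direct calculation gives

$$(J_{B_i}+sI)z_i=\big(sk(I-A^\top A)e_i,\ 0\big).$$

Since $(I-A^\top A)A^\top=0$, it follows that $\sum_i(J_{B_i}+sI)z_iz_i^\top=0$. If the norm $(z^\top Pz)^{1/2}$ gives the rate $c'$, then

$$0=\sum_iz_i^\top P(J_{B_i}+sI)z_i\le(s-c')\sum_iz_i^\top Pz_i.$$

Thus $c'\le s\le1/k$.

For (iii), take $A=[1\ \ 1]$ and $f(x)=\big((1+x_1^2)^2+(1+x_2^2)^2\big)^{1/2}$. With $w_i=x_i(1+x_i^2)$,

$$\nabla^2f=\operatorname{diag}(2+6x_i^2)/f-4ww^\top/f^3.$$

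Cauchy–Schwarz gives $\langle w,v\rangle^2\le f^2\sum_ix_i^2v_i^2$. Hence $2\Delta\preceq\nabla^2f\preceq6\Delta$, where $\Delta=\operatorname{diag}(1+x_i^2)/f$ satisfies $\operatorname{tr}\Delta^2=1$. So $f$ is convex and Lipschitz smooth, $\gamma(v)\ge2\min_iv_i^2$, and $\gamma(e_1)=\gamma(e_2)=0$. Thus $K$ is the union of the two axes, and Corollary 4.2(ii) gives contractivity.

Suppose some $P\succ0$ gave a rate $c'>0$. For $i=1,2$ there are Hessians with $Be_i\to0$, and $J_Be_3=J_0e_3$ for every $B$. Therefore $e_i^\top PJ_0e_i\le-c'P_{ii}$ for $i=1,2,3$. Summing contradicts $\operatorname{tr}(PJ_0)=0$. ∎

## 5 Distributed algorithms

Consider $N$ agents with twice differentiable convex costs $f_i:\mathbb R^n\to\mathbb R$, on a connected undirected graph with Laplacian $\mathcal L$. With $f(\mathbf x)=\sum_if_i(x^i)$, the distributed PD dynamics are

$$\dot{\mathbf x}=-\nabla f(\mathbf x)-(\mathcal L\otimes I_n)\nu,\qquad\dot\nu=(\mathcal L\otimes I_n)\mathbf x.$$

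The sum of the dual variables is conserved. As in [1], let the rows of $R$ be an orthonormal basis of $\mathbf 1_N^\perp$. The pair $(\mathbf x,(R\otimes I_n)\nu)$ obeys (1) with $A=R\mathcal L\otimes I_n$. We call this the *reduced system*. Let $S_i$ be the subspace of smooth directions of $f_i$.

**Corollary 5.1 (Contractivity of distributed PD dynamics).**

*(i) If every $f_i$ is strongly convex, the reduced system is contractive if and only if the sum $S_1^\perp+\dots+S_N^\perp$ is direct.*

*(ii) Let every $f_i$ be Lipschitz smooth, and let $\mathcal I$ be the set of agents with strongly convex costs. The reduced system is contractive if no eigenvector of $\mathcal L$ vanishes on $\mathcal I$. For $n=1$, this condition is also necessary.*

*Proof.* We have $S=\prod_iS_i$, and the range of $A^\top$ is $\{\mathbf g:\sum_ig^i=0\}$. The map $A|_S$ is onto exactly when this range meets $S^\perp$ only at zero. Corollary 4.2(i) gives (i).

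For (ii), $K$ lies in the subspace $Z=\{\mathbf x:x^i=0\text{ for }i\in\mathcal I\}$, with equality if $n=1$. Since $A^\top A=\mathcal L^2\otimes I_n$, the stated condition says that $Z$ contains no eigenvector of $A^\top A$. Apply the proof of Corollary 4.2(ii) to $Z$. ∎

For instance, on a path graph with Lipschitz smooth convex costs, one strongly convex agent at an endpoint suffices. No augmentation of the Lagrangian is needed.

## 6 Time-varying optimization

Let $\nabla f(x,t)$ and $b(t)$ be continuous, and define $\mathcal H$, $\Lambda$ and $S$ from the Hessians at all $(x,t)$.

**Corollary 6.1 (Tracking without Lipschitz smoothness).** *Assume (A2), and suppose the optimizer trajectory $z^*(t)$ is $C^1$ with $|\dot z^*|\le\rho$. With $c$ as in (7), every solution of the time-varying PD dynamics satisfies*

$$|z(t)-z^*(t)|\le\sqrt3\,\big(e^{-ct}|z(0)-z^*(0)|+\rho/c\big).$$

*Proof.* The proof of Theorem 4.3(i) uses only $\mathcal H$ and $A$, so (3) holds at each time in the single norm $\|\cdot\|=\sqrt V$. Since $F(z^*(t),t)=0$, the right derivative of $\|z-z^*\|$ is at most $-c\|z-z^*\|+\|\dot z^*\|$, as in [1, 4]. Integrate and use $\frac12|z|^2\le V\le\frac32|z|^2$. ∎

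## 7 Conclusion

When every flat direction of the cost has bounded curvature, contractivity of the PD dynamics is equivalent to an observability condition on one linear system. For strongly convex costs we found the worst-case rate up to an absolute constant, and we found it exactly under the hypotheses of [1].

Without (A1), condition (O) remains necessary but is not sufficient. For $f=x_1^2+x_2^4$ and $A=[1\ \ 0]$ it holds, yet $x_2$ decays only polynomially. A geometric criterion for this remaining case is left open.

## Appendix

### Proof of Proposition 2.1

We may assume $Y\ne\emptyset$. By compactness, there are finitely many $B_i\in\mathcal H$ with $\min_{y\in Y}\max_iy^\top B_iy>r$. The minimax theorem [20] allows minimum and maximum to be exchanged for a continuous convex-concave function on a product of compact convex sets. Apply it to $(y,B)\mapsto y^\top By$ on $Y\times\operatorname{conv}\{B_i\}$. ∎

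### Proof of Proposition 2.2

For (i), let $\psi_L(y)=\phi(|y|)$, where $\phi'(0)=0$ and $\phi''$ is smooth, constant near zero, and takes values in $[m,L]$. For $j\ge2$, let $\phi''$ equal $m$ on $[j!,(j+1)!-1]$ when $j$ is even, and $L$ when $j$ is odd.

At radius $r$, the radial eigenvalue of the Hessian is $\phi''(r)$. The tangential eigenvalue is $\phi'(r)/r$, the average of $\phi''$ on $[0,r]$. Both lie in $[m,L]$. Along the endpoints of the intervals above, the pair accumulates at all four points of $\{m,L\}^2$. Rotational symmetry and convexity give $\mathcal H=\{B:mI\preceq B\preceq LI\}$.

The stated inequality is equivalent to $|g-\frac{m+L}2y|\le\frac{L-m}2|y|$. Hence $g=(\frac{m+L}2I+\theta Q)y$ for a reflection $Q$ and some $0\le\theta\le\frac{L-m}2$. This matrix lies in $\mathcal H$.

For (ii), take $\psi_\infty(y)=\frac m2|y|^2+e^{|y|^2}-|y|^2$. Its Hessian is

$$mI+2(e^{|y|^2}-1)I+4e^{|y|^2}yy^\top.$$

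Combine the Hessian $mI$ at zero with a suitably small weight on the Hessian at $y=re$, and let $r\to\infty$. This shows that $mI+t\,ee^\top\in\mathcal H$ for every unit vector $e$ and every $t\ge0$. Hence $\mathcal H=\{B:B\succeq mI\}$.

If $\langle u,y\rangle>0$, the matrix $mI+uu^\top/\langle u,y\rangle$ maps $y$ to $my+u$. Pairs with $\langle u,y\rangle=0$ are limits of such pairs. ∎
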